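# A Short Proof of the Error Bounds for Triangle and 4-Cycle Counting in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wedge shuffling, due to Imola, Murakami, and Chaudhuri, counts triangles and 4-cycles under differential privacy in a single round. Their main result is that the two resulting estimators are private and unbiased, with mean squared errors $O(n^3d^2)$ and $O(n^3d^2+n^2d^6)$ on graphs with $n$ nodes and maximum degree $d$. Its proof uses nested variance decompositions, a negative-correlation argument, and a case analysis of fourth-order covariances.

In this paper, we derive the result, including its explicit constants, from one inequality for random matchings and one identity for each subgraph. The argument also repairs a gap, because the sampled pairs need not be negatively correlated. It gives the sharper bounds $O(n^3+n^2d^3)$ and $O(n^3+n^2d^5)$ for the unchanged algorithms. The same inequality handles the variance-reduced triangle algorithm, whose variance bound needs a correction for extreme parameters.

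## 1 Introduction

The numbers of triangles and 4-cycles describe how strongly a network clusters, but publishing them can reveal individual friendships. DP (Differential Privacy) [2] limits this leakage. In the shuffle model, users randomize their own reports, and a shuffler hides who sent which report. No party has to be trusted with the whole graph.

Imola, Murakami, and Chaudhuri [10] gave one-round algorithms for both counts in this model. The data collector draws disjoint pairs of users. For each pair, every other user sends a shuffled, noisy bit saying whether she is a common friend of the two. The collector estimates the number of subgraphs at each sampled pair and scales up the sum.

The analysis must handle both the noise in the reports and the dependence among the pairs. We treat them together, by bounding the variance of the final estimate directly by the sum of the *raw second moments* of the per-pair estimates. These moments can be read off, since each per-pair estimate is multilinear in independent reports.

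**Our Contributions.** The algorithms are those of [10]. We contribute the following analysis:

- We prove a second-moment inequality for a random matching, using Cauchy–Schwarz once (Lemma 1).
- We deduce the main result of [10]: privacy, unbiasedness, and the explicit error bounds for triangles and 4-cycles [10, Theorems 5.3–5.5 and 6.1–6.3]. Our Theorems 1 and 4 add no hypothesis and lose no constant.
- For the variance-reduced variant, we prove the privacy and bias guarantees [10, Theorems 5.6 and 5.7] in full. Its variance guarantee [10, Theorem 5.8] is false as stated. We prove it under two mild conditions and show that neither can simply be dropped.

Appendices A–C contain the proofs, and Appendix D contains the counterexamples. The main result needs only Appendices A, B.1, and C.

## 2 Related Work

**Private Subgraph Counting.** The closest work is [10], which contains the only earlier argument for these theorems that we know. Eden *et al.* [3] simplified the analysis of triangle counting in the local model by rescaling each noisy bit before multiplying. Chen and Peng [1] expand polynomials in such bits into orthogonal noise monomials. We borrow both standard devices. Our additional observation is that the bias-corrected 4-cycle estimator of [10] already *equals* a multilinear polynomial in the rescaled bits.

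**Shuffle Model.** As in [10], the local privacy budget is calibrated by the amplification theorem of Feldman *et al.* [5]. Fang and Yi [4] later studied further subgraph counting protocols under shuffle DP. We have not been able to consult their text, so we claim no priority for the sharper rates that our proof yields.

**Sampling Disjoint Pairs.** The final estimates are Horvitz–Thompson estimators [9], and expanding their second moment by joint inclusion probabilities is classical. The moments and limit laws of sums over random permutations and perfect matchings are studied in [6–8]. Lemma 1 is an elementary bound in this tradition, in a form that allows partial matchings and noisy weights.

## 3 Preliminaries

Section 3.1 fixes notation. Sections 3.2 and 3.3 recall the privacy notions and wedge shuffling, and Section 3.4 defines the error measure.

### 3.1 Notation

Let $G$ be a simple undirected graph on the users $[n]$, with adjacency matrix $(a_{i,j})$, degrees $d_i$, and average degree $d_{avg}$. As in [10], the maximum degree $d=d_{max}$ is at least $1$.

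A *pair* is any two-element set $e=\{i,j\}\subseteq[n]$, and $\sum_e$ runs over all $N=\binom n2$ pairs. Put $a_e=a_{i,j}$, and let $w_e$ be the number of common neighbors of $i$ and $j$. A triangle has three sides and a 4-cycle has two diagonals, so their counts are

$$f^\triangle=\frac13\sum_e a_ew_e,\qquad f^\square=\frac12\sum_e\binom{w_e}{2}.\tag{1}$$

Since $w_e\le d$ and $\sum_e w_e=\sum_k\binom{d_k}2$, we have

$$\sum_e w_e^{\,p}\le \frac{nd^{\,p+1}}2\qquad(p\ge1).\tag{2}$$

### 3.2 Differential Privacy

**DP on Graphs.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and neighboring inputs $D,D'$. Neighbors differ in one matrix entry for *element DP*, and in one edge (two entries) for *edge DP*.

We use two textbook facts [2]. The parameters $\varepsilon$ and $\delta$ add when independent mechanisms are released together. Adding Laplace noise of scale $1/\varepsilon$ to a count of sensitivity $1$ is $(\varepsilon,0)$-DP.

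**Randomized Response.** For $\varepsilon>0$, the $\varepsilon$-RR [11] flips a bit $x$ with probability $q=1/(e^\varepsilon+1)$, and it is $(\varepsilon,0)$-DP. For its output $y$, define the *rescaled report* $\hat y=(y-q)/(1-2q)$. Then

$$\mathbb E[\hat y]=x,\qquad \hat y^2=\hat y+\rho,\qquad \mathbb V[\hat y]=\rho,\qquad\text{where }\rho=\frac{q(1-q)}{(1-2q)^2}.\tag{3}$$

The middle identity holds for both $y=0$ and $y=1$, and taking its expectation gives the variance. We write $q_L,\rho_L$ for the same quantities at budget $\varepsilon_L$.

### 3.3 Shuffle Model

The algorithms of [10] choose $\varepsilon_L>0$ so that a uniformly shuffled list of $n-2$ outputs of the $\varepsilon_L$-RR is $(\varepsilon,\delta)$-DP with respect to one input bit. Our theorems hold for every such choice. By [5], it suffices that $\varepsilon_L\le\log\frac{n-2}{16\log(2/\delta)}$ and

$$\log\left(1+\frac{e^{\varepsilon_L}-1}{e^{\varepsilon_L}+1}\left(8\sqrt{\frac{e^{\varepsilon_L}\log(4/\delta)}{n-2}}+\frac{8e^{\varepsilon_L}}{n-2}\right)\right)\le\varepsilon .$$

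For fixed $\varepsilon,\delta>0$, this permits $\varepsilon_L=\log n+O(1)$. We use [5] for nothing else.

**Wedge Shuffling.** For a pair $e=\{i,j\}$, each user $k\notin e$ applies the $\varepsilon_L$-RR to $x_k=a_{k,i}a_{k,j}$. The outputs $y_k$ are shuffled, and the collector computes $W_e=\sum_{k\notin e}\hat y_k$. By (3),

$$\mathbb E[W_e]=w_e,\qquad s:=\mathbb V[W_e]=(n-2)\rho_L\le\frac{nq_L}{(1-2q_L)^2}.\tag{4}$$

This is done independently for each pair in a set $M$. The collector draws $M$ uniformly among all sets of $t$ disjoint pairs, where $1\le t\le n/2$.

### 3.4 Utility Metrics

The MSE (Mean Squared Error) of an estimate $\hat f$ of $f$ is $\mathbb E[(\hat f-f)^2]$. It equals the variance when $\hat f$ is unbiased. By the *standard regime* we mean fixed privacy parameters, $\varepsilon_L=\log n+O(1)$, and $t=\lfloor n/2\rfloor$. In this regime $s=\Theta(1)$.

## 4 Second Moments over a Random Matching

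Section 4.1 describes the obstacle in the original proof, and Section 4.2 states the inequality that removes it.

### 4.1 Our Technical Motivation

The proof in [10] separates noise from sampling by the law of total variance. For triangles, it bounds the noise by splitting the estimator into two halves and conditioning again. For 4-cycles, it classifies the covariances of products of reports. It then bounds the sampling variance by a lemma on negative correlation under sampling without replacement [10, Lemma H.2].

That lemma does not apply. A random matching is not a uniform sample without replacement from all pairs, because drawing one pair excludes every pair that meets it. For example, let $G$ consist of two disjoint triangles, so that $a_ew_e=a_e$. The first pair is an edge with probability $2/5$. If it is, then the second pair is an edge with probability $1/2$. The two triangle counts are thus *positively* correlated.

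### 4.2 Our Approach: A Matching Inequality

The following lemma replaces both the variance decomposition and the correlation argument.

**Lemma 1.** *Let $(X_e)$ be independent random variables indexed by all pairs, independent of $M$, with nonnegative means and finite second moments. Then $S=\frac Nt\sum_{e\in M}X_e$ satisfies*

$$\mathbb E[S]=\sum_e\mathbb E[X_e],\qquad \mathbb V[S]\le\frac{n^2}{2t}\sum_e\mathbb E[X_e^2].$$

To apply it, imagine that reports are generated independently for all $N$ pairs, and only those for $M$ are sent. This does not change the distribution of the output. It then remains to compute two moments for a single pair.

## 5 Triangle Counting Based on the Matching Inequality

Section 5.1 treats the basic triangle algorithm, and Section 5.2 treats its variance-reduced variant.

### 5.1 Triangle Counting

**Algorithm.** In $\mathsf{WShuffle}_\triangle$ [10], the members of each $e=\{i,j\}\in M$ also send $z_i$ and $z_j$, obtained by applying the $\varepsilon$-RR to $a_{i,j}$ and $a_{j,i}$. The output is

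$$\hat f^\triangle=\frac{N}{3t}\sum_{e\in M}X_e^\triangle,\qquad X_e^\triangle=\frac{\hat z_i+\hat z_j}{2}\,W_e .$$

**Theoretical Properties.** The bounds of [10] are expressed through

$$\mathit{err}=\frac{nq_L+q(1-2q_L)^2d^2}{(1-2q)^2(1-2q_L)^2}.$$

**Theorem 1.** *$\mathsf{WShuffle}_\triangle$ is $(\varepsilon,\delta)$-element DP and $(2\varepsilon,2\delta)$-edge DP. Its output is unbiased, and*

$$\mathsf{MSE}(\hat f^\triangle)\ \le\ \Big(1+\frac\rho2\Big)\frac{n^3d^3+n^4s}{36t}\ \le\ \frac{n^4}{36t}\,\mathit{err}+\frac{n^3d^3}{36t}.\tag{5}$$

*In the standard regime, the MSE is $O(n^3+n^2d^3)$, and hence $O(n^3d^2)$.*

The last expression in (5) is exactly the bound of [10, Theorem 5.5].

### 5.2 Variance Reduction

**Algorithm.** $\mathsf{WShuffle}^*_\triangle$ [10] runs the preceding algorithm with budget $\varepsilon_2$, which now determines $q$, $q_L$, and $\mathit{err}$. Each user also sends $\tilde d_i=d_i+L_i$, where the $L_i$ are independent Laplace variables of scale $1/\varepsilon_1$. Given a parameter $c\ge0$, the collector computes

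$$H=\Big\{i:\tilde d_i>\frac cn\sum_k\tilde d_k\Big\},\qquad \hat f_*^\triangle=\frac N{3t}\sum_{e\in M,\ e\subseteq H}X_e^\triangle .$$

**Theoretical Properties.** Call user $i$ *light* if $d_i\le\lambda d_{avg}$, and *heavy* otherwise. Following [10], both utility bounds below assume that at most $n^\alpha$ users are heavy, where $\lambda\ge0$ and $\alpha\in[0,1)$.

**Theorem 2.** *$\mathsf{WShuffle}^*_\triangle$ is $(\varepsilon_1+\varepsilon_2,\delta)$-element DP and $(2(\varepsilon_1+\varepsilon_2),2\delta)$-edge DP. If $c\ge\lambda$, then*

$$\big|\mathbb E[\hat f_*^\triangle]-f^\triangle\big|\le\frac{nc^2d_{avg}^2}{3}+\frac{4n^\alpha}{3\varepsilon_1^2}.$$

**Theorem 3.** *Suppose that $c\ge\lambda+\frac{(1-\alpha)\log n}{\varepsilon_1d_{avg}}$ and $c\le\sqrt n/4$. Then*

$$\mathbb V[\hat f_*^\triangle]\le\frac{n^2d^4}{144}+\frac{n^{2+2\alpha}}{9t}\,\mathit{err}+\frac{n^{2+\alpha}d^3}{18t}.\tag{6}$$

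*In the standard regime, this is $O(n^2d^4+n^{1+2\alpha}d^2)$. If also $tq\ge1/60$, then*

$$\mathbb V[\hat f_*^\triangle]\le\frac{n^2d^4}{9}+\frac{2n^{2+2\alpha}}{9t}\,\mathit{err}+\frac{n^{2+\alpha}d^3}{36t}.\tag{7}$$

Theorem 5.8 of [10] asserts (7) without the conditions $c\le\sqrt n/4$ and $tq\ge1/60$. Appendix D shows that (7) can fail when either is omitted. The first condition covers the range $c\le10$ suggested in [10] once $n\ge1600$. The second holds for every $t$ when $\varepsilon_2\le4$. Our proofs also account for the noise in the threshold, which the tail estimates in [10] replace by its mean.

## 6 4-Cycle Counting Based on the Matching Inequality

Section 6.1 treats 4-cycles, and Section 6.2 collects the rates.

### 6.1 4-Cycle Counting

**Algorithm.** $\mathsf{WShuffle}_\square$ [10] uses only the shuffled lists. Its output is

$$\hat f^\square=\frac N{2t}\sum_{e\in M}X_e^\square,\qquad X_e^\square=\frac{W_e^2-W_e-s}{2}.$$

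**Theoretical Properties.** The term $s$ was introduced in [10] to remove a bias in expectation. By (3), it in fact cancels the diagonal terms of $W_e^2-W_e$ for every outcome. Hence the proof needs no third or fourth moments of the reports.

**Theorem 4.** *$\mathsf{WShuffle}_\square$ is $(\varepsilon,\delta)$-element DP and $(2\varepsilon,2\delta)$-edge DP. Its output is unbiased, and*

$$\mathsf{MSE}(\hat f^\square)\ \le\ \frac{n^3d^5+4n^3d^3s+2n^4s^2}{64t}\ \le\ \frac{n^5q_L(d+nq_L)^2}{16t(1-2q_L)^4}+\frac{n^3d^5}{64t}.\tag{8}$$

*In the standard regime, the MSE is $O(n^3+n^2d^5)$.*

The bound of [10, Theorem 6.3] is the last expression in (8) with its first term multiplied by $9$ and its second by $d$.

### 6.2 Summary

Table 1 compares the two analyses of the unbiased algorithms.

**Table 1: MSE bounds in the standard regime.**

| Algorithm | Bound in [10] | Bound proved here |
|---|---|---|
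| $\mathsf{WShuffle}_\triangle$ | $O(n^3d^2)$ | $O(n^3+n^2d^3)$ |
| $\mathsf{WShuffle}_\square$ | $O(n^3d^2+n^2d^6)$ | $O(n^3+n^2d^5)$ |

## 7 Conclusion

We reduced the error analysis of wedge shuffling to one inequality for random matchings and two short moment computations. The inequality does not depend on the subgraph or on the noise distribution. It applies to any other statistic that is a sum of nonnegative per-pair counts with independent unbiased estimates.

## A Proof of Lemma 1

Let $\mu_e=\mathbb E[X_e]$ and $m=\sum_e\mu_e$. Each pair lies in $M$ with probability $t/N$, so $\mathbb E[S]=m$. If $t=1$, then $\mathbb E[S^2]=N\sum_e\mathbb E[X_e^2]$, and we are done. So let $t\ge2$, which forces $n\ge4$.

Put $Q=\sum_e\mu_e^2$ and $U=\sum_{e\cap e'\ne\emptyset}\mu_e\mu_{e'}$, where $(e,e')$ is ordered and $e=e'$ is allowed. The means are nonnegative, so $Q\le U$. By Cauchy–Schwarz,

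$$4m^2=\Big(\sum_i\sum_{e\ni i}\mu_e\Big)^2\le n\sum_i\Big(\sum_{e\ni i}\mu_e\Big)^2=n(U+Q)\le2(n-1)U+2Q.\tag{9}$$

Two distinct pairs that meet never both lie in $M$. Two disjoint pairs do so with probability

$$\frac tN\cdot\frac{t-1}{\binom{n-2}2}\le\Big(\frac tN\Big)^2\,\frac{n-1}{n-3},$$

because $\frac{t-1}t\le\frac{n-2}n$. Expanding $S^2$ and then using (9) gives

$$\mathbb E[S^2]\le\frac Nt\sum_e\mathbb E[X_e^2]+\frac{n-1}{n-3}(m^2-U)\le\frac Nt\sum_e\mathbb E[X_e^2]+m^2+\frac Q{n-3}.$$

The lemma follows from $\frac Q{n-3}\le\sum_e\mathbb E[X_e^2]$ and $N+t\le n^2/2$. ∎

## B Proofs of Statements in Section 5

### B.1 Proof of Theorem 1

**Privacy.** Since $M$ is independent of the graph, we may fix it. The collector receives independent messages, each $(\varepsilon,\delta)$-DP in its input bits: one shuffled list and two edge reports per pair.

The entry $a_{k,i}$ is read only for the pair of $M$ containing $i$, if there is one. If that pair is $\{i,k\}$, the entry is the input of $z_k$. Otherwise, it affects only the bit that user $k$ contributes to that pair's list. This proves element DP.

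The entries $a_{k,i}$ and $a_{i,k}$ never affect the same message. Either they are the inputs of $z_k$ and $z_i$, or no pair of $M$ contains both $i$ and $k$. Composition over at most two messages proves edge DP.

**Utility.** The two factors of $X_e^\triangle$ are independent, with means $a_e,w_e$ and variances $\rho/2,s$. Hence

$$\mathbb E[X_e^\triangle]=a_ew_e,\qquad\mathbb E[(X_e^\triangle)^2]=\Big(a_e+\frac\rho2\Big)(w_e^2+s).\tag{10}$$

By Lemma 1, (1), and (2), the estimate is unbiased and

$$\mathbb V[\hat f^\triangle]\le\frac19\cdot\frac{n^2}{2t}\Big(1+\frac\rho2\Big)\frac{nd^3+n^2s}2 .$$

This is the first inequality in (5). By (4) and $1+\rho/2\le1+4\rho=(1-2q)^{-2}$,

$$\Big(1+\frac\rho2\Big)s+\frac\rho2d^2\le\mathit{err}.\tag{11}$$

Together with $d\le n$, this gives the second inequality. ∎

### B.2 Proof of Theorem 2

**Privacy.** One matrix entry changes one degree by $1$, and one edge changes two degrees. Compose the noisy degrees with Theorem 1.

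**Bias.** The set $H$ is independent of $M$ and of the $X_e^\triangle$. Given $H$, Lemma 1 applies to the variables $\mathbf 1_{e\subseteq H}X_e^\triangle$. Thus the conditional mean of $\hat f_*^\triangle$ is $g(H)=\frac13\sum_{e\subseteq H}a_ew_e$. Since $\sum_{e\ni i}a_ew_e\le d_i^2$,

$$0\le f^\triangle-g(H)\le\frac13\sum_{i\notin H}d_i^2 .$$

If $c^2\ge n$, then $\sum_id_i^2\le(nd_{avg})^2\le nc^2d_{avg}^2$, and we are done. Let $c^2<n$. The event $i\notin H$ says that $d_i\le Y_i$, where $Y_i=cd_{avg}+\frac cn\sum_kL_k-L_i$. Therefore

$$d_i^2\Pr[i\notin H]\le\mathbb E[Y_i^2]=c^2d_{avg}^2+\frac2{\varepsilon_1^2}\Big(1-\frac{2c}n+\frac{c^2}n\Big)\le c^2d_{avg}^2+\frac4{\varepsilon_1^2}.$$

Use this for the heavy users, use $d_i^2\le c^2d_{avg}^2$ for the light users, and sum. ∎

### B.3 Proof of Theorem 3

**Size of $H$.** Put $\ell_i=\varepsilon_1L_i$ and $T=(1-\alpha)\log n$. Every light user $i\in H$ satisfies $\ell_i>T+\frac cn\sum_j\ell_j$.

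Let $K$ be a set of $k\in\{1,2\}$ light users, and let $\theta=\frac{kc}{n-kc}$. If $K\subseteq H$, then bounding $\sum_{j\in K}\ell_j$ below by $k\min_{i\in K}\ell_i$ and rearranging gives

$$\min_{i\in K}\ell_i>T+\frac\theta k\sum_{j\notin K}\ell_j .$$

A standard Laplace variable $\ell$ has $\Pr[\ell>x]\le e^{-x}/2$ for all real $x$, and $\mathbb E[e^{-\theta\ell}]=(1-\theta^2)^{-1}$ for $|\theta|<1$. The bound on $c$ gives $\theta\le1/(2\sqrt n-1)$. Hence $(n-1)\theta^2\le1/3$, because $(2\sqrt n-1)^2-3(n-1)=(\sqrt n-2)^2$. Conditioning on the $\ell_j$ with $j\notin K$ and using Bernoulli's inequality,

$$\Pr[K\subseteq H]\le2^{-k}e^{-kT}(1-\theta^2)^{-(n-k)}\le\tfrac32\,2^{-k}e^{-kT}\le n^{k(\alpha-1)}.$$

So the number $J$ of light users in $H$ has $\mathbb E[J]\le n^\alpha$ and $\mathbb E[J(J-1)]\le n^{2\alpha}$. After adding the heavy users, $h=|H|$ satisfies

$$\mathbb E[h]\le2n^\alpha,\qquad\mathbb E[h(h-1)]\le4n^{2\alpha}.$$

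**Variance.** By (10) and (11), $\mathbb E[(X_e^\triangle)^2]\le a_ed^2+\mathit{err}$. The set $H$ spans at most $hd/2$ edges, so Lemma 1 gives

$$\mathbb V[\hat f_*^\triangle\mid H]\le\frac{n^2}{36t}\big(hd^3+h(h-1)\,\mathit{err}\big).$$

Also $0\le g(H)\le f^\triangle\le nd^2/6$, so $\mathbb V[g(H)]\le n^2d^4/144$. The law of total variance now gives (6).

Finally, $\mathit{err}\ge qd^2$. By the AM–GM inequality, the right side of (7) minus that of (6) is

$$\frac{15n^2d^4}{144}+\frac{n^{2+2\alpha}}{9t}\,\mathit{err}-\frac{n^{2+\alpha}d^3}{36t}\ \ge\ \big(\sqrt{60tq}-1\big)\frac{n^{2+\alpha}d^3}{36t}.$$

This is nonnegative when $tq\ge1/60$. ∎

## C Proof of Theorem 4

**Privacy.** The collector receives a subset of the messages in Appendix B.1.

**Utility.** Fix $e$, and put $\xi_k=\hat y_k-x_k$ for $k\notin e$. By (3), $\sum_k\hat y_k^2=W_e+s$ for every outcome. Hence

$$X_e^\square=\sum_{k<l}\hat y_k\hat y_l=\binom{w_e}2+\sum_k(w_e-x_k)\,\xi_k+\sum_{k<l}\xi_k\xi_l .$$

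The $\xi_k$ are independent and centered, with variance $\rho_L$. So the monomials $1$, $\xi_k$, and $\xi_k\xi_l$ are orthogonal. Since $0\le w_e-x_k\le w_e$,

$$\mathbb E[X_e^\square]=\binom{w_e}2,\qquad\mathbb E[(X_e^\square)^2]\le\frac{w_e^4}4+w_e^2s+\frac{s^2}2 .$$

By Lemma 1, (1), and (2), the estimate is unbiased and

$$\mathbb V[\hat f^\square]\le\frac14\cdot\frac{n^2}{2t}\Big(\frac{nd^5}8+\frac{nd^3s}2+\frac{n^2s^2}4\Big).$$

This is the first inequality in (8). The second follows from (4) and $1\le d\le n$, which give

$$4n^3d^3s+2n^4s^2\le4n^4s(d^2+s)\le\frac{4n^5q_L(d+nq_L)^2}{(1-2q_L)^4}.\qquad∎$$

## D The Additional Conditions in Theorem 3

Both examples satisfy all hypotheses of [10, Theorem 5.8] and violate (7) for large $n$. Each breaks only one of our two additional conditions.

**Large $c$.** Let $G$ have a single edge. In the standard regime, take $\lambda=0$, $\alpha=1/2$, $\varepsilon_1=1$, and $c=n\log n$. The threshold defining $H$ is $(2+\sum_kL_k)\log n$.

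By the central limit theorem, $\sum_kL_k\le-\sqrt n$ with probability bounded away from $0$. Also, $\min_kL_k>-\sqrt n$ with probability tending to $1$. Thus $\Pr[H=[n]]=\Omega(1)$. Given $H=[n]$ and $M$, the variance is at least $(N/3t)^2\,t\rho s/2=\Omega(n^3)$ by (10). So $\mathbb V[\hat f_*^\triangle]=\Omega(n^3)$, whereas the right side of (7) is $O(n^2)$.

**Small $tq$.** Let $G$ be a disjoint union of $d$ cliques of size $d+1$ and $d+1$ cliques of size $d$, so that $n=2d(d+1)$. Take $t=1$, $\varepsilon_1=\varepsilon_2=n$, and $\varepsilon_L\ge\log n-O(1)$, so that $\mathit{err}=O(1)$. Define $\alpha,\lambda,c$ by

$$n^\alpha=\frac n2,\qquad\lambda d_{avg}=d-1,\qquad cd_{avg}=d-1+\frac{\log2}{n}.$$

As $d\to\infty$, the threshold is $d-1+(\log2+o(1))/n$ in probability. An edge therefore lies inside $H$ with probability tending to $1$ in a large clique, and to $1/16$ in a small one. There are $(1+o(1))nd/4$ edges of each kind, all with $w_e=(1+o(1))d$. Thus

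$$\mathbb E[(\hat f_*^\triangle)^2]\ge\frac N9\sum_e\Pr[e\subseteq H]\,a_ew_e^2=\Big(\frac{17}{16}+o(1)\Big)\frac{n^3d^3}{72}.$$

The squared mean is at most $n^2d^4=o(n^3d^3)$, so the same asymptotic lower bound holds for the variance. The right side of (7) is only $(1+o(1))\,n^3d^3/72$.
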